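\documentclass{amsart}

\usepackage{hyperref}
\usepackage{mathtools}
\usepackage{bm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\theoremstyle{definition}
\newtheorem{definition}{Definition}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand\rset{\mathbb{R}}
\newcommand\prob{\mathcal{P}}
\DeclareMathOperator{\Bary}{Bar}
\DeclareMathOperator{\ave}{\mathbb{E}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title[A sharp law of large numbers in~$\prob(\rset^d)$]%
{Fr{\'e}chet Barycenters and a Sharp Law of Large Numbers\\ for Measures without Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
	Let $\prob(\rset^d)$ carry the transportation cost generated by $|x - y|^p$, $1 < p < \infty$.
	We determine how heavy the tails of i.i.d.\ random measures may be if their Fr{\'e}chet barycenters are to obey the strong law of large numbers.
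	No moments are assumed.
	The answer involves only $\psi(t)$, the power mean of order $p - 1$ of the least radius outside which the random measure has mass at most~$t$.
	The empirical barycenters are almost surely tight if and only if $\psi$ is finite, and on the line they then converge.
	For absolutely continuous measures in dimension $d \ge 2$ they converge if in addition $\liminf_{t\to0} t\,\psi(t)^p = 0$.
	This condition is sharp for all $p$ and all $d \ge 2$: there are random measures with smooth, compactly supported densities and $\psi(t) = O(t^{-1/p})$ whose empirical barycenters almost surely oscillate forever.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

Kolmogorov gave the strong law of large numbers its final form: arithmetic means of an i.i.d.\ sequence converge almost surely when the first absolute moment is finite, and are almost surely unbounded when it is not.
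Since Fr{\'e}chet \cite{Frechet} defined typical elements of general spaces by minimization, one may ask for an equally precise statement about every nonlinear average.

Here we ask this question for the barycenters of measures introduced by M.~Agueh and G.~Carlier \cite{AC}.
Fix $1 < p < \infty$ and put
\[
	g(x) = \frac{|x|^p}p, \qquad J(\mu, \nu) = \inf_{\gamma\in\Pi(\mu, \nu)} \int g(x - y)\, d\gamma(x, y),
\]
where $\Pi(\mu, \nu)$ is the set of transport plans between $\mu, \nu \in \prob(\rset^d)$.
A Fr{\'e}chet barycenter of a random measure~$\bm\mu$ is usually defined as a minimizer of $\ave J(\bm\mu, \cdot)$.
For $d = 1$, A.~Kroshnin and A.~Sobolevski \cite{KS} computed it one quantile at a time, for any strictly convex cost function, and deduced a law of large numbers whenever the expected cost is finite.

Their formula suggests that finiteness of the cost is not essential.
For $p = 2$ it just averages the quantile functions, so it requires each quantile of~$\bm\mu$ to be integrable and puts no restriction on the growth of these averages in the tails.
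The argument of \cite{KS} depends on the order of the real line.
We find out how much of its conclusion survives in~$\rset^d$.

Our results are stated in terms of the radial quantiles
\begin{equation}
	\label{eq:psi}
	q_\mu(t) := \min\{R \ge 0\colon \mu(|x| > R) \le t\}, \qquad
	\psi(t) := \bigl(\ave q_{\bm\mu}(t)^{p-1}\bigr)^{\frac1{p-1}},
\end{equation}
where $0 < t < 1$.
For $p = 2$ the function $\psi(1 - \cdot)$ is the quantile function of the one-dimensional barycenter of the laws of~$|x|$.
Since the expected cost may be identically infinite, we define barycenters by the dual optimality condition (Definition~\ref{def:bar}).
When $p$th moments are finite this gives exactly the usual minimizers.

The first result is an analogue of Kolmogorov's dichotomy: \emph{if $\psi$ is finite, then the empirical barycenters are almost surely tight and all their limit points are barycenters of~$\bm\mu$; otherwise $\bm\mu$ has no barycenter and the empirical barycenters are almost surely not tight} (Theorems \ref{thm:exist} and~\ref{thm:tight}).
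It rests on a two-sided comparison between $\psi$ and the tail of any barycenter, with constants that depend only on $d$ and~$p$ (Theorem~\ref{thm:tail}).

On the line tightness implies convergence.
In higher dimensions a second threshold appears: \emph{if $\bm\mu$ is absolutely continuous with positive probability, $\psi$ is finite, and}
\begin{equation}
	\label{eq:feller}
	\liminf_{t\to0}\, t\,\psi(t)^p = 0,
\end{equation}
\emph{then the barycenter is unique and the empirical barycenters converge to it weakly, almost surely} (Theorems \ref{thm:unique} and~\ref{thm:lln}).

This threshold is exact: \emph{for all $p$ and all $d \ge 2$ there is a random measure with a smooth, compactly supported density and with $\psi(t) \le Ct^{-1/p}$ whose empirical barycenters almost surely fail to converge} (Theorem~\ref{thm:osc}).
In this example each empirical barycenter is the unique minimizer of a finite cost, so the failure does not come from our extension of the definition.
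We thus obtain a complete description of the upper bounds on~$\psi$ that guarantee the law of large numbers (Theorem~\ref{thm:iff}).
We also give a necessary and sufficient condition for convergence in the Wasserstein space of any order $r \ge p$ (Theorem~\ref{thm:strong}).

Let us compare this with earlier work, writing $\|\mu\|_r := (\int |x|^r\, d\mu)^{1/r}$.
T.~Le Gouic and J.-M.~Loubes \cite{LL} proved the law of large numbers when $\ave\|\bm\mu\|_p^p < \infty$.
A.~Jaffe \cite{Jaffe}, extending results of C.~Sch\"otz \cite{Schoetz} to infinite dimensions, weakened this to $\ave\|\bm\mu\|_p^{p-1} < \infty$, an exponent that cannot be lowered in a general theorem on Fr{\'e}chet means.
Both conditions imply $\int_0^1\psi^p\, dt < \infty$ and hence~\eqref{eq:feller}, whereas \eqref{eq:feller} implies no moment condition at all (Remark~\ref{rem:nomoments}).
On the other hand, these papers allow more general base spaces.
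Kroshnin \cite{Kroshnin} treats general cost functions under the assumption that the expected cost is finite.
That assumption can hold for measures sharing one very heavy tail, a case that \eqref{eq:feller} need not cover.
Indeed, \eqref{eq:feller} is sharp as a bound on~$\psi$, but it is not necessary for each individual distribution.

Several ideas used below are borrowed.
The dual optimality condition is that of \cite{AC,CE}.
Replacing a minimization problem by its optimality condition in order to dispense with moments is due to R.~McCann \cite{McCann}; see also \cite{GM}.
The truncation in our uniqueness proof adapts a two-marginal argument \cite{Simons,ST}.
G.~Simons \cite{Simons} observed that for three nonintegrable summands the marginals do not determine the expectation of the sum.
M.~Petrache \cite{Petrache} used a chain of geometrically decreasing masses to build a cyclically monotone, nonoptimal three-marginal plan for a cost taking the value~$+\infty$.
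Our example realizes a chain of this kind for the cost $|x - y|^p$, at the critical rate, and lets the sampling switch it back and forth.

Section~\ref{sec:basic} collects the facts about transport potentials that we need.
Barycenters are defined and their tails are estimated in Section~\ref{sec:tails}; existence and uniqueness follow in Section~\ref{sec:distribution}.
Section~\ref{sec:weak} contains the main results on weak convergence, and Section~\ref{sec:strong} deals with transportation distances.
The geometric construction behind the counterexample is carried out in the Appendix.

\section{Basic facts on transport potentials}
\label{sec:basic}

The space $\prob(\rset^d)$ carries the weak topology, $C(\rset^d)$ that of locally uniform convergence, and $\prob_r := \{\mu\colon \|\mu\|_r < \infty\}$.
Balls $B(y, R)$ are closed and $B_R := B(0, R)$.
Unless stated otherwise, positive constants $c$, $C$ depend only on $d$ and~$p$.
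The function $q_\mu(t)$ is lower semicontinuous in~$\mu$, hence measurable, and $\|\mu\|_r^r = \int_0^1 q_\mu^r\, dt$.

Put $\vartheta := \max\{0, (p - 2)/(p - 1)\} < 1$.
The gradient $\nabla g(x) = |x|^{p-2}x$ is H\"older continuous for $p \le 2$, and $|D^2g(x)| \le C|x|^{p-2}$ for $p \ge 2$.
Therefore
\begin{equation}
	\label{eq:grad}
	|\nabla g(x + h) - \nabla g(x)| \le C_R\bigl(1 + |\nabla g(x)|^\vartheta\bigr), \qquad |h| \le R.
\end{equation}

For $u \in C(\rset^d)$ define, as in \cite{GM},
\[
	\partial u(y) := \{x\colon u(z) - u(y) \le g(x - z) - g(x - y) \text{ for all } z\in\rset^d\}.
\]
Thus $x \in \partial u(y)$ iff $y$ minimizes $g(x - \cdot) - u$.
We call $u$ a \emph{potential} if $\partial u(y)$ is nonempty for all~$y$, and we call the vectors $\nabla g(x - y)$, $x\in\partial u(y)$, its \emph{slopes} at~$y$.
Among all slopes at points of~$B_R$, let $L_R(u)$ be the largest norm and $\Delta_R(u)$ the largest mutual distance.
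Then
\begin{equation}
	\label{eq:lip}
	\Lip_{B_R} u \le C\bigl(R^{p-1} + L_R(u)\bigr), \qquad L_R(u) \le R^{p-1} + pR^{-1}\osc_{B_{2R}} u.
\end{equation}
The first bound is immediate.
For the second, if $|x - y| \ge R$, test the definition of $\partial u(y)$ at $z = y + R(x - y)/|x - y|$ to get $u(y) - u(z) \ge R|x - y|^{p-1}/p$.

The relation $x\in\partial u(y)$ is closed in $(x, y, u)$.
Together with \eqref{eq:lip} this shows that potentials form a closed subset of~$C(\rset^d)$, on which $L_R$, $\Delta_R$ and the compact-valued map $u\mapsto\partial u(y)$ are upper semicontinuous.
In particular this map has a Borel selection.

We say that a potential $u$ \emph{links} $\mu$ to~$\nu$ if some $\gamma\in\Pi(\mu, \nu)$ is supported in $\{(x, y)\colon x\in\partial u(y)\}$.
This relation is closed in $(\mu, \nu, u)$, because plans with convergent marginals are tight and each point in the support of a weak limit is a limit of points of the supports.
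If $u$ links $\mu$ to~$\nu$, then comparison of masses gives
\begin{gather}
	\label{eq:link1}
	\nu(A) > t \implies \text{there are $y\in A$ and $x\in\partial u(y)$ with $|x| \le q_\mu(t)$}, \\
	\label{eq:link2}
	\nu(B_R) \ge 1 - t \implies q_\mu(t) \le R + L_R(u)^{1/(p-1)}.
\end{gather}

Finally, for $x\in\partial u(y)$ and $x'\in\partial u(z)$ the definition gives
\begin{equation}
	\label{eq:mono}
	g(x - y) + g(x' - z) \le g(x - z) + g(x' - y).
\end{equation}
We will use this inequality to compare points at very different scales.

\begin{lemma}
	\label{lm:angle}
	For every $\epsilon > 0$ there is $\delta\in(0, 1)$ with the following property.
	Let $x\in\partial u(y)$, $x'\in\partial u(z)$, $y \ne 0$, and put $e = y/|y|$, $s = |x| + |y|$.
	If
	\[
		|x'| \le \delta s, \qquad |y| \le \delta|z|, \qquad \bigl|z/|z| - e\bigr| \le \delta, \qquad |z|\notin[\delta s, s/\delta],
	\]
	then $\langle x, e\rangle \le \epsilon s$.
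\end{lemma}

\begin{proof}
	We use only \eqref{eq:mono}, which is homogeneous, so let $s = 1$.
	All error terms below are uniform as $\delta\to0$.
	If $|z| > 1/\delta$, then by convexity and~\eqref{eq:mono}
	\[
		|z|^{p-1}\bigl(\langle x, e\rangle + o(1)\bigr) = \langle\nabla g(x - z), x' - x\rangle \le g(x' - z) - g(x - z) \le g(x' - y) \le C.
	\]
	If $|z| < \delta$, then $|x| = 1 - o(1)$, and in the same way
	\[
		|z|\bigl(\langle x, e\rangle + o(1)\bigr) = \langle\nabla g(x - z), z - y\rangle \le g(x' - y) - g(x' - z) = o(|z|).
	\]
	In both cases $\langle x, e\rangle \le o(1)$.
\end{proof}

\section{Fr{\'e}chet barycenters and their tails}
\label{sec:tails}

Let $P$ be a Borel probability distribution on~$\prob(\rset^d)$, and let $\psi = \psi_P$ be given by~\eqref{eq:psi} for a random measure $\bm\mu$ with law~$P$.

\begin{definition}
	\label{def:bar}
	A measure $\nu\in\prob(\rset^d)$ is a \emph{Fr{\'e}chet barycenter} of~$P$ if there is a random pair $(\bm\mu, \bm u)$ such that
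	\begin{enumerate}
		\item $\bm\mu$ has law~$P$, and $\bm u$ is a.s.\ a potential linking $\bm\mu$ to~$\nu$;
		\item $\ave\sup_{B_R}|\bm u| < \infty$ for all~$R$;
		\item $U := \ave\bm u$ attains its minimum over~$\rset^d$ at every point of $\supp\nu$.
	\end{enumerate}
	The set of barycenters is denoted by $\Bary(P)$.
\end{definition}

Agreement with the usual definition is proved in Theorem~\ref{thm:exist}.
Throughout this section $\nu\in\Bary(P)$ and $(\bm\mu, \bm u)$ is a pair as above.
By \eqref{eq:lip}, the variables $L_R(\bm u)$ and $\Delta_R(\bm u)$ are integrable.

\begin{lemma}
	\label{lm:first}
	If $y\in\supp\nu$ and $\bm x\in\partial\bm u(y)$ is measurable, then $\ave\nabla g(\bm x - y) = 0$.
\end{lemma}

\begin{proof}
	We have $\ave[g(\bm x - z) - g(\bm x - y)] \ge U(z) - U(y) \ge 0$ for all~$z$.
	Since $\ave|\bm x|^{p-1} < \infty$, we may differentiate under the expectation at $z = y$.
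\end{proof}

The next lemma says that one slope of moderate size controls, on average, all slopes in the same ball.

\begin{lemma}
	\label{lm:slopes}
	Let $R > 0$, $\nu(B_R) > t$, and $\bm Z = (R + q_{\bm\mu}(t))^{p-1}$.
	Then
	\[
		L_R(\bm u) \le \bm Z + \Delta_R(\bm u), \qquad \ave\Delta_R(\bm u) \le CR^{(p-1)(1-\vartheta)}\ave\bm Z^\vartheta.
	\]
	In particular $\ave L_R(\bm u) + \ave\Lip_{B_R}\bm u \le C(R + \psi(t))^{p-1}$.
\end{lemma}

\begin{proof}
	The first inequality follows from~\eqref{eq:link1}.
	For the second we may assume $R = 1$ by scaling.
	Fix $y_0\in B_1\cap\supp\nu$ and a realization~$u$.
	By \eqref{eq:grad}, a slope $a$ at a point $y\in B_1$ satisfies
	\[
		u(z) - u(y) \le -\langle a, z - y\rangle + E \quad\text{for } |z - y| \le 5, \qquad E := C\bigl(1 + L_1(u)^\vartheta\bigr).
	\]
	Let $a_0$ be a slope at~$y_0$ and $a_1$ a slope at some $y_1\in B_1$.
	Going from $y_0$ to $z\in B(y_0, 3)$ either directly or through~$y_1$, we get
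	\[
		u(z) - u(y_0) \le -\langle a_0, z - y_0\rangle + \min\{0, \langle a_0 - a_1, z - y_1\rangle\} + 2E.
	\]
	Let $\bar u$ be the Lebesgue average of~$u$ over $B(y_0, 3)$.
	This ball contains $B(y_1, 1)$, so averaging gives $\bar u - u(y_0) \le 2E - c|a_0 - a_1|$.
	Hence $\frac c2\Delta_1(u) \le 2E + u(y_0) - \bar u$.
	Since $y_0$ minimizes~$U$, the expectation of $\bm u(y_0) - \bar{\bm u}$ is nonpositive, and therefore
	\[
		\ave\Delta_1(\bm u) \le C\ave\bigl(1 + L_1(\bm u)^\vartheta\bigr) \le C\ave\bm Z^\vartheta + C\ave\Delta_1(\bm u)^\vartheta.
	\]
	As $\vartheta < 1$, the last term is at most $\frac12\ave\Delta_1(\bm u) + C$, and it can be absorbed because $\bm Z \ge 1$.
	The final assertion follows from $\bm Z \ge R^{p-1}$ and~\eqref{eq:lip}.
\end{proof}

\begin{theorem}
	\label{thm:tail}
	If $\nu\in\Bary(P)$, then $\psi$ is finite on $(0, 1)$ and
	\begin{align}
		\label{eq:upper}
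		\nu\bigl(|y| > C\psi(t)\bigr) &\le Ct, & 0 &< t < 1, \\
		\label{eq:lower}
		\psi(t) &\le C\bigl(q_\nu(t) + \psi(1/4)\bigr), & 0 &< t \le 1/2.
	\end{align}
\end{theorem}

\begin{proof}
	For $R > q_\nu(t)$, \eqref{eq:link2} gives $\psi(t)^{p-1} \le C(R^{p-1} + \ave L_R(\bm u)) < \infty$.
	If $t \le 1/2$, then $\nu(B_R) > 1/4$, and Lemma~\ref{lm:slopes} yields~\eqref{eq:lower}.

	To prove \eqref{eq:upper} we may assume $t < 1/4$.
	Write $\bm q = q_{\bm\mu}(t)$ and $\psi = \psi(t)$.
	We first bound the mass at a single scale.
	Let $y\in\supp\nu$, $R = |y| > C_0\psi$, and suppose that $\nu(B(y, \delta_0R)) > t$, where $C_0 \ge 1$ and $\delta_0 \le 1/2$.
	By \eqref{eq:link1}, for almost every realization there are $z\in B(y, \delta_0R)$ and $x\in\partial\bm u(z)$ with $|x| \le \bm q$.
	We have
	\[
		\bm u(0) - \bm u(z) \le g(x) - g(x - z) \le -\tfrac12 g(z) + C|z|\,|x|^{p-1};
	\]
	the last inequality follows from continuity when $|x|/|z|$ is small, and from convexity otherwise.
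	Hence
	\[
		\bm u(0) - \bm u(y) \le -cR^p + CR\,\bm q^{p-1} + \delta_0R\Lip_{B_{2R}}\bm u.
	\]
	Taking expectations and using Lemma~\ref{lm:slopes}, we get $0 \le -c + CC_0^{1-p} + C\delta_0$.
	This is false for suitable $C_0$ and~$\delta_0$, which we now fix.
	Thus all such balls have mass at most~$t$, and a covering argument gives
	\begin{equation}
		\label{eq:shell}
		\nu(R \le |y| \le 2R) \le Ct \qquad\text{for all } R > C_0\psi.
	\end{equation}

	Next we show that mass cannot accumulate over many scales.
	Let $\epsilon \le 1/8$ and $C_1 \ge C_0$ be constants to be chosen, and take $\delta$ from Lemma~\ref{lm:angle}.
	Let $R_0$ be the least radius with $\nu(B_{R_0}) \ge 2t$, and let $R_1 \ge R_0$, $R_1 > C_1\psi$.
	Cover $\{|y| \ge R_1\}$ by at most $C_\delta$ closed truncated cones, in each of which the directions $y/|y|$ differ by at most~$\delta$.
	Let $\Gamma$ be one of them with $\nu(\Gamma) > 0$, and let $y$ be a point of $\Gamma\cap\supp\nu$ of least norm~$R$.
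	Choose a measurable $\bm x\in\partial\bm u(y)$ and put $e = y/R$, $\bm s = |\bm x| + R$.
	By Lemma~\ref{lm:slopes},
	\begin{equation}
		\label{eq:s}
		\ave\bm s^{p-1} \le CR^{p-1}.
	\end{equation}

	By \eqref{eq:shell}, the points $z\in\Gamma$ with $|z| < R/\delta$ or $|z|\in[\delta\bm s, \bm s/\delta]$ have mass at most $C'_\delta t$, whatever the value of~$\bm s$.
	Suppose that $\nu(\Gamma) > (C'_\delta + 1)t$.
	Then \eqref{eq:link1} provides a point $z$ in the rest of~$\Gamma$ and $x'\in\partial\bm u(z)$ with $|x'| \le \bm q$.
	By Lemma~\ref{lm:angle}, either $\bm s < \bm q/\delta$ or $\langle\bm x, e\rangle \le \epsilon\bm s$.
	In the latter case $\bm s/2 \le |\bm x - y| \le \bm s$.
	In either case, since $R \le \bm s$,
	\[
		\langle\nabla g(\bm x - y), e\rangle \le C\epsilon\,\bm s^{p-1} + 2(\bm q/\delta)^{p-1} - cR\,\bm s^{p-2}.
	\]
	The left side has mean zero by Lemma~\ref{lm:first}.
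	By \eqref{eq:s}, $R \le \bm s \le CR$ with probability at least~$1/2$, so $\ave R\,\bm s^{p-2} \ge cR^{p-1}$.
	We obtain $c \le C\epsilon + 2(C_1\delta)^{1-p}$, where $c$ and~$C$ depend only on $d$ and~$p$.
	Choosing first $\epsilon$ and then~$C_1$ makes this false.

	Consequently $\nu(|y| \ge R_1) \le Ct$.
	If $R_0 \le C_1\psi$, let $R_1$ decrease to $C_1\psi$.
	Otherwise take $R_1 = R_0$ and use $\nu(|y| < R_0) \le 2t$.
	Both cases give~\eqref{eq:upper}.
\end{proof}

\section{The Fr{\'e}chet barycenter of a distribution without moments}
\label{sec:distribution}

Barycenters will be constructed by approximation, using the following continuity property.

\begin{lemma}
	\label{lm:stable}
	Let $P_n\rightharpoonup P$, and suppose that for each~$t$ the function $\mu\mapsto q_\mu(t)^{p-1}$ is uniformly integrable with respect to the family~$\{P_n\}$.
	Then every sequence $\nu_n\in\Bary(P_n)$ is tight, and its limit points belong to $\Bary(P)$.
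\end{lemma}

\begin{proof}
	Tightness follows from~\eqref{eq:upper}, so let $\nu_n\rightharpoonup\nu$.
	Take pairs $(\bm\mu_n, \bm u_n)$ as in Definition~\ref{def:bar}, normalized by $\bm u_n(0) = 0$.
	Lemma~\ref{lm:slopes} gives $\sup_n\ave\Lip_{B_R}\bm u_n < \infty$ for all large~$R$, hence for all~$R$.
	The laws of these pairs are therefore tight.
	Passing to a subsequence and using Skorokhod's representation, we may assume $(\bm\mu_n, \bm u_n)\to(\bm\mu, \bm u)$ a.s.
	The limit satisfies condition~(1) of Definition~\ref{def:bar} by closedness, and condition~(2) by Fatou's lemma.

	To check~(3), fix $y\in\supp\nu$ and $z\in\rset^d$, and allow constants to depend on them and on the sequence.
	Choose $y_n\in\supp\nu_n$ with $y_n\to y$.
	Then $\bm\xi_n := \bm u_n(z) - \bm u_n(y_n)$ has nonnegative mean.
	Given $\delta\in(0, 1)$, there is $t > 0$ such that $\nu_n(B(y, \delta)) > t$ for large~$n$.
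	By \eqref{eq:link1}, for large~$n$,
	\[
		\bm\xi_n \le C\bigl(1 + q_{\bm\mu_n}(t)^{p-1}\bigr) + 2\delta\Lip_{B(y, 1)}\bm u_n.
	\]
	The first term is uniformly integrable, and the second has mean at most~$C\delta$.
	Thus for a sufficiently large~$M$ we have $\ave(\bm\xi_n - M)_+ \le C\delta$, and so $\ave\min\{\bm\xi_n, M\} \ge -C\delta$.
	Fatou's lemma gives $\ave[\bm u(z) - \bm u(y)] \ge -C\delta$, and $\delta$ is arbitrary.
\end{proof}

From now on $\bm\mu_1, \bm\mu_2, \dots$ are independent with law~$P$, and $\bm P_n := \frac1n\sum_{i\le n}\delta_{\bm\mu_i}$.
If $\psi_P$ is finite, then a.s.\ the sequence $\bm P_n$ satisfies the hypotheses of Lemma~\ref{lm:stable}.
Indeed, $\bm P_n\rightharpoonup P$ by Varadarajan's theorem.
Uniform integrability follows from the scalar strong law applied to $(q_{\bm\mu_i}(t)^{p-1} - M)_+$ for rational $t$ and~$M$.

\begin{theorem}
	\label{thm:exist}
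	The set $\Bary(P)$ is nonempty iff $\psi_P$ is finite on $(0, 1)$.
	If $\ave\|\bm\mu\|_p^p < \infty$, then $\Bary(P)$ is the set of minimizers of $\ave J(\bm\mu, \cdot)$.
\end{theorem}

\begin{proof}
	Necessity is part of Theorem~\ref{thm:tail}.
	For sufficiency, first let $P$ give weights $\lambda_i > 0$ to finitely many finitely supported measures~$\mu_i$.
	Linear programming duality provides a coupling of the~$\mu_i$ and functions $v_i$ on their supports such that
	\[
		\sum_i\lambda_iv_i(x_i) \le \min_y\sum_i\lambda_i\,g(x_i - y),
	\]
	with equality on the support of the coupling.
	The potentials $u_i(y) := \min_{x\in\supp\mu_i}[g(x - y) - v_i(x)]$ satisfy $\sum_i\lambda_iu_i \ge 0$.
	If $y$ is the minimizer above for a tuple in the support of the coupling, then $\sum_i\lambda_iu_i(y) = 0$ and $x_i\in\partial u_i(y)$ for all~$i$.
	The law of~$y$ is thus a barycenter.
	Approximating each measure weakly by finitely supported ones, we get from Lemma~\ref{lm:stable} a barycenter of any finite family.
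	A second application of that lemma, to a typical realization of~$\bm P_n$, settles the general case.

	Now let $\ave\|\bm\mu\|_p^p < \infty$.
	Then $\int_0^1\psi^p\, dt < \infty$ by Jensen's inequality, so barycenters exist.
	Any $\nu\in\Bary(P)$ lies in~$\prob_p$ by~\eqref{eq:upper}, and $\ave|\bm u(y)| = O(1 + |y|^p)$ by Lemma~\ref{lm:slopes}.
	Let $\nu'\in\prob_p$; other measures have infinite cost.
	Glue the linking plan and an optimal plan from $\bm\mu$ to~$\nu'$ along their first marginal.
	Integrating $u(y') - u(y) \le g(x - y') - g(x - y)$ gives
	\[
		\int\bm u\, d(\nu' - \nu) \le J(\bm\mu, \nu') - J(\bm\mu, \nu).
	\]
	The left side has mean $\int U\, d(\nu' - \nu) \ge 0$, so $\nu$ is a minimizer.
	If $\nu'$ is also a minimizer, equality holds throughout.
	Then $U$ is minimal on $\supp\nu'$ and $x\in\partial\bm u(y')$ almost everywhere, so $\nu'\in\Bary(P)$.
\end{proof}

\begin{theorem}
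	\label{thm:unique}
	Let $\psi_P$ be finite.
	Suppose that either
	\begin{enumerate}
		\item $d = 1$, or
		\item $\bm\mu$ is absolutely continuous with positive probability and \eqref{eq:feller} holds.
	\end{enumerate}
	Then $P$ has exactly one Fr{\'e}chet barycenter.
\end{theorem}

\begin{proof}
	(1) By \eqref{eq:mono} and strict convexity, a linking plan is monotone.
	Its support therefore contains the pair of left-continuous quantiles $(F_{\bm\mu}^{-1}(t), F_\nu^{-1}(t))$ for every~$t$.
	Lemma~\ref{lm:first} gives $\ave g'(F_{\bm\mu}^{-1}(t) - F_\nu^{-1}(t)) = 0$.
	This is the equation of \cite{KS}, and it determines $F_\nu^{-1}(t)$.

	(2) Let $\nu, \nu'\in\Bary(P)$.
	Glue the corresponding pairs into a triple $(\bm\mu, \bm u, \bm u')$, and subtract constants so that $\min U = \min U' = 0$.
	Put $\bm h = \bm u' - \bm u$.
	For each realization, glue the two linking plans into a law of $(x, y, y')$.
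	On its support
	\begin{equation}
		\label{eq:sandwich}
		\bm u(y') - \bm u(y) \le g(x - y') - g(x - y) \le \bm u'(y') - \bm u'(y),
	\end{equation}
	so $\bm h(y') \ge \bm h(y)$.
	Let $\bm M_R := R + \sup_{B_R}|\bm h|$, and let $\bm h_R$ be $\bm h$ truncated at the levels~$\pm\bm M_R$.
	Then
	\[
		\bm D_R := \int\bm h_R\, d(\nu' - \nu)
	\]
	is the integral of $\bm h_R(y') - \bm h_R(y)$, so it is nonnegative and nondecreasing in~$R$.
	On the other hand,
	\[
		\bm D_R \le \int_{B_R}\bm h\, d(\nu' - \nu) + \bm M_R\,(\nu + \nu')(|y| > R).
	\]
	The first term has nonpositive mean, since $U' - U \le 0$ on $\supp\nu'$ and $U' - U \ge 0$ on $\supp\nu$.
	By Lemma~\ref{lm:slopes}, $\ave\bm M_R = O(R^p)$ as $R\to\infty$.
	For $R = C\psi(t) + t^{-1/(2p)}$, inequality \eqref{eq:upper} now gives
	\[
		\ave\bm D_R = O\bigl(t\,\psi(t)^p + t^{1/2}\bigr), \qquad t\to0.
	\]
	By \eqref{eq:feller} and monotonicity, a.s.\ $\bm D_R = 0$ for all~$R$.
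	Hence equality holds in~\eqref{eq:sandwich}, and $x\in\partial\bm u(y)\cap\partial\bm u(y')$ almost everywhere.

	It remains to note that for any potential~$u$, Lebesgue-almost every~$x$ belongs to $\partial u(y)$ for at most one~$y$.
	Indeed, the functions $v_m(x) := \min_{y\in B_m}[g(x - y) - u(y)]$, $m = 1, 2, \dots$, are locally Lipschitz.
	At a point where all of them are differentiable, $x\in\partial u(y)$ implies $\nabla g(x - y) = \nabla v_m(x)$ for $m \ge |y|$, and $\nabla g$ is injective.
	Taking a realization in which $\bm\mu$ is absolutely continuous, we get $y = y'$ almost everywhere, so $\nu = \nu'$.
\end{proof}

\section{Weak convergence and divergence of empirical Fr{\'e}chet barycenters}
\label{sec:weak}

An \emph{empirical barycenter} is any element of $\Bary(\bm P_n)$.
By Theorem~\ref{thm:exist} it always exists, and it has its usual meaning when the sample lies in~$\prob_p$.
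The almost sure statements below hold simultaneously for all choices of empirical barycenters.

\begin{theorem}
	\label{thm:tight}
	\emph{(1)} If $\psi_P$ is finite, then a.s.\ every sequence of empirical barycenters is tight and has all its limit points in $\Bary(P)$.

	\emph{(2)} If $\psi_P(t) = \infty$ for some~$t$, then a.s.\ no sequence of empirical barycenters is tight.
\end{theorem}

\begin{proof}
	Part (1) is Lemma~\ref{lm:stable} applied to~$\bm P_n$.
	In part~(2) we may assume $t < 1/2$.
	Put
	\[
		Z(\mu) := (1 + q_\mu(t))^{p-1}, \qquad \bm Z_i := Z(\bm\mu_i), \qquad \bm S_n := \sum_{i\le n}\bm Z_i^\vartheta,
	\]
	and let $m(\mu)$ be the vector of lower medians of the coordinates of $\nabla g$ under~$\mu$.

	Fix a realization of the sample for which a tight sequence $\nu_n\in\Bary(P_n)$ exists.
	Choose $R \ge 1$ with $\nu_n(B_R) \ge 1 - t$ for all~$n$, and let constants depend on~$R$.
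	Suppose $u$ links $\mu$ to~$\nu_n$, and let $a$ be a slope of~$u$ at a point of~$B_R$.
	More than half of the mass of~$\mu$ is linked to points of~$B_R$.
	By \eqref{eq:grad} and the bound $L_R \le CZ + \Delta_R$, all these points~$x$ satisfy $|\nabla g(x) - a| \le C(Z(\mu)^\vartheta + \Delta_R(u))$.
	Hence
	\begin{equation}
		\label{eq:median}
		|m(\mu) - a| \le C\bigl(Z(\mu)^\vartheta + \Delta_R(u)\bigr).
	\end{equation}
	Together with \eqref{eq:link2} this also gives
	\begin{equation}
		\label{eq:Z}
		Z(\mu) \le C\bigl(|m(\mu)| + Z(\mu)^\vartheta + \Delta_R(u)\bigr).
	\end{equation}

	Now use the random pair associated with $\nu_n\in\Bary(P_n)$.
	By Lemma~\ref{lm:slopes} the mean of~$\Delta_R$ is at most $CS_n/n$.
	Averaging \eqref{eq:median} at a point of $B_R\cap\supp\nu_n$ and using Lemma~\ref{lm:first}, we get $|\sum_{i\le n}m(\mu_i)| \le CS_n$ for every~$n$.
	Subtracting consecutive sums gives $|m(\mu_n)| \le CS_n$.
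	Next average \eqref{eq:Z} over the event that the measure in the pair equals~$\mu_n$, which has probability at least~$1/n$.
	The result is
	\begin{equation}
		\label{eq:ZS}
		Z_n \le CS_n \qquad\text{for all } n.
	\end{equation}

	We claim that a.s.\ \eqref{eq:ZS} holds for no constant~$C$.
	Since $\ave\bm Z_1 = \infty$, there is $b\in[0, \vartheta]$ such that $\ave\bm Z_1^b < \infty$ and $\ave\bm Z_1^{b+1-\vartheta} = \infty$.
	(Take $b = \vartheta$ if that moment is finite, and otherwise an exponent of a finite moment close to the supremum of such exponents.)
	With $M_n = \max_{i\le n}Z_i$, \eqref{eq:ZS} implies $M_n \le CM_n^{\vartheta-b}\sum_{i\le n}Z_i^b$.
	Outside a null set the last sum is $O(n)$, so $Z_n^{b+1-\vartheta} = O(n)$.
	By the second Borel--Cantelli lemma this has probability zero.
\end{proof}

Combining Theorems \ref{thm:unique} and~\ref{thm:tight}(1) gives the law of large numbers.

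\begin{theorem}
	\label{thm:lln}
	Under the hypotheses of Theorem~\ref{thm:unique}, a.s.\ every sequence of empirical barycenters converges weakly to the Fr{\'e}chet barycenter of~$P$.
\end{theorem}

\begin{remark}
	\label{rem:nomoments}
	Let $\varphi$ be a density supported in~$B_1$, and let $\bm\mu$ have density $(1 - t_k)\varphi + t_k\varphi(\cdot - x_k)$ with probability~$2^{-k}$, where $t_k\downarrow0$ and $|x_k|\uparrow\infty$.
	Then $\psi(t_{k+1}) \le 1 + |x_k|$.
	If each $t_{k+1}$ is chosen small enough after~$x_k$, then \eqref{eq:feller} holds, however large $x_{k+1}$ is taken.
	Thus Theorem~\ref{thm:lln} covers random measures with $\ave\log(1 + \|\bm\mu\|_1) = \infty$ and $\ave J(\bm\mu, \cdot)\equiv\infty$.
\end{remark}

We turn to the sharpness of~\eqref{eq:feller}.
A two-point measure that is sampled very rarely, but has one very distant atom, exerts an almost constant force on a prescribed fraction of the mass of the barycenter.
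The next lemma, proved in the Appendix, provides forces of this kind whose successive addition moves a fixed portion of mass back and forth.

\begin{lemma}
	\label{lm:switch}
	Let $d \ge 2$.
	There exist finite sets $\mathcal S_1\subset\mathcal S_2\subset\cdots$, nonzero vectors $a_i\in\rset^d$, numbers $t_i\in(0, 1]$ and integers $k_i \ge 0$ indexed by $i\in\bigcup_K\mathcal S_K$, and a continuous function $\chi\colon\rset^d\to[0, 1]$, with the following properties.
	For $\nu\in\prob_p$ put
	\[
		\Phi_K(\nu) := \inf\,\ave\Bigl[g(\bm Y) - \sum_{i\in\mathcal S_K}\bm I_i\langle a_i, \bm Y\rangle\Bigr],
	\]
	the infimum being over all couplings of $\bm Y\sim\nu$ with indicators $\bm I_i$ of means~$t_i$.
	Then
	\begin{enumerate}
		\item $k_i$ takes each value at most seven times, $|a_i| \le C2^{k_i(p-1)/p}$, and $t_i \le 2^{-k_i}$;
		\item $\Phi_K$ has a minimizer $\nu^K$ with $q_{\nu^K}(t) \le Ct^{-1/p}$;
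		\item $\Phi_K(\nu) - \Phi_K(\nu^K)$ is at least $c\int\chi\, d\nu$ for odd~$K$, and at least $c\,(\frac14 - \int\chi\, d\nu)$ for even~$K$.
	\end{enumerate}
\end{lemma}

\begin{theorem}
	\label{thm:osc}
	Let $d \ge 2$ and $1 < p < \infty$.
	There is a distribution~$P$, concentrated on measures with smooth compactly supported densities, such that
	\[
		\psi_P(t) \le Ct^{-1/p}, \qquad \ave\|\bm\mu\|_r^{p-1} < \infty \quad\text{for all } 1 \le r < p,
	\]
	and whose empirical barycenters $\bm\nu_n$ are unique but a.s.\ do not converge weakly.
	More precisely, there are deterministic $n_1 < n_2 < \cdots$ such that a.s., for all large~$K$, the integral $\int\chi\, d\bm\nu_{n_K}$ is at most $1/10$ if $K$ is odd and at least $1/5$ if $K$ is even.
\end{theorem}

\begin{proof}
	Let $\beta_0 = \max\{1, p - 1\}$, fix $\beta\in(\beta_0, p)$, and let $\epsilon\in(0, 1)$ be small.
	No constant $C$ below depends on $\epsilon$ or~$K$.
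	Given a probability $\pi_i > 0$, define $x_i$ by $\pi_i\nabla g(x_i) = a_i$, and put
	\[
		\alpha_i := (1 - t_i)\delta_0 + t_i\delta_{x_i}, \qquad e_i(y) := \pi_i\bigl[g(x_i - y) - g(x_i) - g(y)\bigr].
	\]
	As $\pi_i\to0$ we have $|x_i|\to\infty$ and $e_i\to-\langle a_i, \cdot\rangle$ locally uniformly.
	The inequality
	\[
		|g(x - y) - g(x) - g(y)| \le C\min\{|x|, |y|\}\max\{|x|, |y|\}^{p-1}
	\]
	shows that $|e_i(y)| \le C|a_i|(1 + |y|^{\beta_0})$ once $|x_i| \ge 1$.
	Hence, for all sufficiently small~$\pi_i$, we have $|x_i| \ge 1$ and
	\begin{equation}
		\label{eq:linear}
		|e_i(y) + \langle a_i, y\rangle| \le \epsilon\,2^{-k_i}(1 + |y|^\beta), \qquad y\in\rset^d.
	\end{equation}

	Let $\varphi$ be a smooth probability density supported in~$B_\epsilon$.
	The random measure $\bm\mu$ will be $\alpha_i*\varphi$ (``type~$i$'') with probability~$\pi_i$, and $\delta_0*\varphi$ with the remaining probability.
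	We choose the parameters inductively, starting from $n_0 = 1$ and $\mathcal S_0 = \emptyset$.
	For $i\in\mathcal S_K\setminus\mathcal S_{K-1}$ take $\pi_i$ small as above, with sum less than $2^{-K}/n_{K-1}$.
	Then take $n_K > n_{K-1}$ so large that, with probability at least $1 - 2^{-K}$, the frequencies $\hat\pi_i$ of the types among the first $n_K$ measures satisfy
	\begin{equation}
		\label{eq:freq}
		\sum_{i\in\mathcal S_K}(1 + |a_i|)\,|\hat\pi_i/\pi_i - 1| \le \epsilon.
	\end{equation}
	A type $i\notin\mathcal S_K$ occurs among these measures with probability at most~$2^{-K}$.
	Call $K$ \emph{good} if this does not happen and \eqref{eq:freq} holds.
	By the Borel--Cantelli lemma, a.s.\ all large~$K$ are good.

	The quantile $q_{\alpha_i*\varphi}(t)$ is at most~$1$ for $t \ge t_i$, and at most $1 + |x_i|$ otherwise.
	Since $\pi_i|x_i|^{p-1} = |a_i|$, Lemma~\ref{lm:switch}(1) gives
	\begin{equation}
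		\label{eq:psibound}
		\psi_P(t)^{p-1} \le C\Bigl(1 + \sum_{t_i > t}|a_i|\Bigr) \le Ct^{-(p-1)/p}.
	\end{equation}
	Similarly $\ave\|\bm\mu\|_r^{p-1} \le C(1 + \sum_i|a_i|\,t_i^{(p-1)/r})$, which is finite for $r < p$.
	The empirical barycenters are unique by Theorem~\ref{thm:unique} applied to~$\bm P_n$.

	Let $K$ be good and $n = n_K$.
	Plans with the same second marginal $\nu\in\prob_p$ can be realized with a common variable~$\bm Y$.
	Before convolution with~$\varphi$, the empirical cost of~$\nu$ is therefore
	\[
		\sum_{i\in\mathcal S_K}\hat\pi_it_i\,g(x_i) + \inf\,\ave\Bigl[g(\bm Y) + \sum_{i\in\mathcal S_K}\frac{\hat\pi_i}{\pi_i}\,\bm I_i\,e_i(\bm Y)\Bigr],
	\]
	with the infimum taken as in Lemma~\ref{lm:switch}.
	Convolving a measure $\alpha$ with~$\varphi$ changes $J(\alpha, \nu)$ by at most $C\epsilon(1 + \int|x|^{p-1}\, d\alpha + \int|y|^{p-1}\, d\nu)$.
	Moreover $\sum_i\hat\pi_it_i|x_i|^{p-1} \le 2\sum_it_i|a_i| \le C$.
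	Using \eqref{eq:linear} and~\eqref{eq:freq}, we find a number $A$ independent of~$\nu$ such that
	\begin{equation}
		\label{eq:approx}
		\Bigl|\frac1n\sum_{m\le n}J(\bm\mu_m, \nu) - A - \Phi_K(\nu)\Bigr| \le C\epsilon\bigl(1 + \|\nu\|_\beta^\beta\bigr).
	\end{equation}

	As $\hat\pi_i \le 2\pi_i$, the bound \eqref{eq:psibound} also holds for~$\bm P_n$.
	Since $\beta < p$, Theorem~\ref{thm:tail} gives $\|\bm\nu_n\|_\beta \le C$, and Lemma~\ref{lm:switch}(2) gives $\|\nu^K\|_\beta \le C$.
	By Theorem~\ref{thm:exist}, $\bm\nu_n$ minimizes the empirical cost, so \eqref{eq:approx} implies $\Phi_K(\bm\nu_n) \le \Phi_K(\nu^K) + C\epsilon$.
	For small~$\epsilon$ the assertion follows from Lemma~\ref{lm:switch}(3).
\end{proof}

\begin{theorem}
	\label{thm:iff}
	Let $\Psi\colon(0, 1)\to[1, \infty)$ be nonincreasing.
	The following conditions are equivalent:
	\begin{enumerate}
		\item the empirical barycenters converge weakly a.s.\ for every $P$ that is concentrated on absolutely continuous measures and satisfies $\psi_P \le \Psi$;
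		\item $d = 1$ or $\liminf_{t\to0}t\,\Psi(t)^p = 0$.
	\end{enumerate}
\end{theorem}

\begin{proof}
	Theorem~\ref{thm:lln} shows that (2) implies~(1).
	If (2) fails, then $d \ge 2$ and $\inf_{0<t<1}t^{1/p}\Psi(t) > 0$.
	The example of Theorem~\ref{thm:osc}, scaled down by a small factor, then violates~(1).
\end{proof}

\section{Convergence of empirical Fr{\'e}chet barycenters\\ in transportation distances}
\label{sec:strong}

Recall that convergence in~$\prob_r$ with respect to the Wasserstein distance~$W_r$ means weak convergence together with uniform integrability of~$|y|^r$ \cite[Theorem~6.9]{Villani}.
For $r = p$ this is convergence with respect to the cost~$J$.
Part~(1) of the next theorem is known for $r = p$ \cite{Jaffe}.

\begin{theorem}
	\label{thm:strong}
	Let $p \le r < \infty$, and let $\bm\mu$ be absolutely continuous with positive probability.

	\emph{(1)} If $\ave\|\bm\mu\|_r^{p-1} < \infty$, then $P$ has a unique barycenter, it lies in~$\prob_r$, and the empirical barycenters a.s.\ converge to it in~$W_r$.

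	\emph{(2)} Otherwise, a.s.\ every sequence of empirical barycenters satisfies $\limsup_n\|\nu_n\|_r = \infty$.
\end{theorem}

\begin{proof}
	Write $\bm\psi_n = \psi_{\bm P_n}$, so that $\bm\psi_n^{p-1} = \frac1n\sum_{i\le n}q_{\bm\mu_i}^{p-1}$.
	The norm of $q_\mu^{p-1}$ in $L^{r/(p-1)}(0, 1)$ is $\|\mu\|_r^{p-1}$.

	(1) In a separable Banach space, the means of i.i.d.\ vectors with integrable norm converge a.s.\ to their expectation \cite[Corollary~7.10]{LT}.
	Thus $\bm\psi_n^{p-1}\to\psi^{p-1}$ in $L^{r/(p-1)}$.
	In particular $\psi\in L^r\subset L^p$.
	Being monotone, $\psi$ is then finite and satisfies~\eqref{eq:feller}, so Theorem~\ref{thm:lln} applies.
	The functions $\bm\psi_n^r$ are a.s.\ uniformly integrable on $(0, 1)$, and $q_{\nu_n}(t) \le C\bm\psi_n(t/C)$ by~\eqref{eq:upper}.
	This gives the required uniform integrability of~$|y|^r$.

	(2) A sequence with $\limsup_n\|\nu_n\|_r < \infty$ is tight, so by Theorem~\ref{thm:tight} we may assume that $\psi$ is finite.
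	Then $\bm\psi_n(1/4)$ is a.s.\ bounded.
	By~\eqref{eq:lower},
	\[
		\frac1n\|\bm\mu_n\|_r^{p-1} \le \|\bm\psi_n\|_{L^r}^{p-1} \le C\bigl(\|\nu_n\|_r + \bm\psi_n(1/4)\bigr)^{p-1}.
	\]
	The left side a.s.\ has upper limit $+\infty$ by the second Borel--Cantelli lemma.
\end{proof}

\begin{remark}
	For $d \ge 2$ the restriction $r \ge p$ cannot be removed.
	By Theorem~\ref{thm:osc}, the condition $\ave\|\bm\mu\|_r^{p-1} < \infty$ for all $r < p$ does not even imply weak convergence.
\end{remark}

\appendix

\section*{Appendix: Proof of the switching lemma}

We place a self-similar sequence of sites near a ray.
Strong forces hold a prescribed mass near each site.
Weak forces, attached to lines through the sites, split each site into two nearby positions.
The masses and the lines are arranged so that there are two global states, and the last site present decides which of them is cheaper.

\begin{proof}[Proof of Lemma~\ref{lm:switch}]
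	Four small parameters $\eta$, $\rho$, $\sigma$, $\lambda$ will be fixed, in this order.
	Constants may depend on the parameters already fixed, but never on $j$, $k$ or~$K$.

	\emph{Step 1: sites and lines.}
	Let $\Lambda = 2^{1/p}$ and $\kappa = (1 - \Lambda^{-1})/4$, and denote the coordinates of~$y$ by $y_1, \dots, y_d$.
	For $j = 4k + i$ with $k \ge 0$ and $0 \le i \le 3$, define the \emph{site}
	\[
		b_j := \frac{\Lambda^k}{1 - i\kappa}\,(1, i\eta, 0, \dots, 0),
	\]
	and call $k$ its \emph{level}.
	In the coordinates $w = (1 - 1/y_1)/\kappa$ and $v = y_2/(\eta y_1)$, the sites $b_0, \dots, b_4$ are $(0, 0)$, $(1, 1)$, $(2, 2)$, $(3, 3)$, $(4, 0)$.
	The expressions
	\[
		f_0 := y_1(w - v), \qquad f_0' := y_1(w + v - 4), \qquad f_0'' := y_1(w + v/3 - 4)
	\]
	define affine functions of~$y$, equal to $-1/\kappa$ at the origin.
	Put $f_k(y) := 2^kf_0(y/\Lambda^k)$, and define $f_k'$, $f_k''$ likewise; note that $g$ is invariant under this scaling.
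	We call these three functions the \emph{lines} of level~$k$.
	Give each $f_k$ the sign $\varsigma = +1$, and each $f_k'$ and~$f_k''$ the sign $\varsigma = -1$.
	The sets $\mathcal L_j$ of lines vanishing at~$b_j$ are
	\begin{gather*}
		\mathcal L_0 = \{f_0\}, \qquad \mathcal L_{4k+1} = \{f_k\}, \qquad \mathcal L_{4k+2} = \{f_k, f_k'\}, \\
		\mathcal L_{4k+3} = \{f_k, f_k''\}, \qquad \mathcal L_{4k+4} = \{f_{k+1}, f_k', f_k''\}.
	\end{gather*}
	Indeed, $0 \le v \le 3$ at all sites, so a line of level~$k$ is negative at~$b_j$ for $j < 4k$ and positive for $j > 4k + 4$.
	The five remaining values are read off directly; in particular $f_k'$ and~$f_k''$ are negative at $b_{4k}$ and~$b_{4k+1}$.
	With
	\[
		\omega_k(y) := 2^k(1 + \Lambda^{-k}|y|),
	\]
	every nonzero value of a line of level~$k$ at a site satisfies $|f(b_j)| \ge c\,\omega_k(b_j)$.
	Note also that $\sum_{m\le k}\omega_m \le C\omega_k$, because $\Lambda < 2$.

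	Let $Q_j$ be the bilinear form of the matrix $(D^2g(b_j))^{-1}$, and write $Q_j(a) = Q_j(a, a)$.
	As $\eta\to0$, the vector $\eta\nabla f$ tends to a positive multiple of $-\varsigma_f(0, 1, 0, \dots, 0)$.
	Up to scaling there are only finitely many cases, so for small~$\eta$
	\begin{equation}
		\label{eq:signs}
		\varsigma_f\varsigma_{\bar f}\,Q_j(\nabla f, \nabla\bar f) > 0 \qquad\text{for all $j$ and all } f, \bar f\in\mathcal L_j.
	\end{equation}

	\emph{Step 2: the strong forces.}
	We use the following observation twice.
	Suppose that at each level $k \ge 0$ we are given a bounded number of affine functions, each of size $O(\omega_k)$ and at most $-c2^k$ at the origin.
	At a point~$y$, only levels with $\Lambda^k \le C|y|$ contribute to the sum of their positive parts.
	This sum is therefore $O(1 + |y|^p)$.
	If each function is perturbed by $O(\tau\omega_k)$ with $\tau$ small, the sum changes by $O(\tau(1 + |y|^p))$.

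	Let $\ell_j$ be the affine function tangent to~$g$ at~$b_j$, and let $\phi_j := \ell_j - \ell_{j-1}$; we give $\phi_j$ the level of~$b_j$.
	Let $D_j := B(b_j, \rho\Lambda^k)$, where $k$ is that level.
	For $N = 4K + 1$ put
	\[
		G^\circ := g - \ell_0 - \sum_{1\le j\le N}(\phi_j)_+.
	\]
	We claim that $\eta$ and~$\rho$ can be chosen so that, for $\phi_i$ of level~$k$,
	\begin{equation}
		\label{eq:coarse}
		\begin{gathered}
			\phi_i \ge c\,\omega_k \text{ on $D_j$ if } i \le j, \qquad \phi_i \le -c\,\omega_k \text{ on $D_j$ if } i > j, \\
			G^\circ \ge c\,(1 + |y|^p) \text{ outside } D_0\cup\dots\cup D_N.
		\end{gathered}
	\end{equation}
	First let $\eta = 0$.
	Then $\phi_i$ is an increasing function of $y_1$ alone, with its zero strictly between $b_{i-1}$ and~$b_i$.
	Hence $G^\circ = \min_{j\le N}(g - \ell_j)$, and \eqref{eq:coarse} holds for all small~$\rho$ by strict convexity and scaling.
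	Passing to $\eta > 0$ changes $\ell_j$ by $O(\eta\omega_k)$.
	By the observation above, \eqref{eq:coarse} persists for one fixed small radius and all small~$\eta$.
	Fix such an $\eta > 0$ satisfying~\eqref{eq:signs}.
	Since $G^\circ = g - \ell_j$ on~$D_j$ for $j \le N$, we may now decrease $\rho$ at the expense of~$c$.
	We do so until every line $f\notin\mathcal L_j$ of level~$k$ satisfies $|f| \ge c\,\omega_k$ on~$D_j$.

	\emph{Step 3: splitting the sites.}
	Let $k$ be the level of~$b_j$ and $F_j := \sum_{f\in\mathcal L_j}\varsigma_ff$.
	For $|z| \le 1$ and $\varepsilon\in\{\pm1\}^{\mathcal L_j}$, Taylor expansion at~$b_j$ gives
	\begin{align*}
		M_j(z, \varepsilon) &:= \min_{\rset^d}\Bigl[g - \ell_j - \lambda zF_j - \lambda\sum_{f\in\mathcal L_j}\varepsilon_ff\Bigr] \\
		&\phantom{:}= -\frac{\lambda^2}2\,Q_j\Bigl(z\nabla F_j + \sum_{f\in\mathcal L_j}\varepsilon_f\nabla f\Bigr) + o(\lambda^22^k), \qquad \lambda\to0.
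	\end{align*}
	The minimum is attained at a single point, within $O(\lambda\Lambda^k)$ of~$b_j$.
	By scaling, these estimates are uniform in~$j$.
	By \eqref{eq:signs}, at $z = 0$ the quadratic form is largest exactly for $\varepsilon = \pm\varsigma$, and its other values are smaller by at least~$c2^k$.
	Moreover
	\[
		M_j(z, \varsigma) - M_j(z, -\varsigma) = -2\lambda^2z\,Q_j(\nabla F_j) + o(\lambda^22^k), \qquad Q_j(\nabla F_j) \ge c2^k.
	\]
	Fix $\sigma > 0$ small compared with these constants~$c$.
	For small~$\lambda$, the intermediate value theorem gives numbers $z_j\in[-1, 1]$, independent of~$K$, such that
	\begin{equation}
		\label{eq:tune}
		M_j(z_j, \varsigma) - M_j(z_j, -\varsigma) =
		\begin{cases}
			2(-1)^k\sigma\lambda^22^k, & j = 4k + 1, \\
			0, & \text{otherwise}.
		\end{cases}
	\end{equation}
	In the second case $z_j = o(1)$.
	Let $b_j^\pm$ be the points, interior to~$D_j$, where the minima $M_j(z_j, \pm\varsigma)$ are attained.
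	They are distinct because $\nabla F_j \ne 0$.

	Now put $s = (-1)^K$.
	For a line $f$ of level~$k(f)$ let $\tilde f := f + s\sigma\lambda2^{k(f)}$, and define
	\[
		H_j := g - \ell_j - \lambda z_jF_j - \lambda\sum_{f\in\mathcal L_j}|\tilde f|, \qquad h_j := \min H_j.
	\]
	Writing $-|\tilde f| = \min_{\varepsilon_f}(-\varepsilon_f\tilde f)$, we see that
	\[
		h_j = \min_\varepsilon\Bigl[M_j(z_j, \varepsilon) - s\sigma\lambda^2\sum_{f\in\mathcal L_j}\varepsilon_f2^{k(f)}\Bigr] = O(\lambda^22^k).
	\]
	Whenever $|\mathcal L_j| \ge 2$ we have $\sum_{f\in\mathcal L_j}\varsigma_f2^{k(f)} = 0$, since $2^k - 2^k = 2^{k+1} - 2^k - 2^k = 0$.
	At such sites the choices $\varepsilon = \pm\varsigma$ remain tied, and they remain optimal because $\sigma$ is small.
	Using \eqref{eq:tune} also at the sites $b_0$ and~$b_N$, we conclude:
	\begin{enumerate}
		\item[(a)] if $|\mathcal L_j| \ge 2$ or $j = N$, then $H_j$ is minimal at both $b_j^+$ and~$b_j^-$;
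		\item[(b)] $H_0$ is minimal at $b_0^s$ and nowhere else;
		\item[(c)] at each minimum point $b_j^\pm$ listed in (a) and~(b), $\pm\varsigma_f\tilde f \ge 0$ for all $f\in\mathcal L_j$.
	\end{enumerate}
	Property (c) holds because otherwise changing one sign $\varepsilon_f$ would give a value below~$h_j$.

	\emph{Step 4: a dual certificate.}
	Define
	\[
		\tilde\ell_j := \ell_j + \lambda z_jF_j + h_j - \lambda\sum_{f\in\mathcal L_j}\tilde f - 2\lambda\sum_{f\colon f(b_j) > 0}\tilde f, \qquad \tilde\phi_j := \tilde\ell_j - \tilde\ell_{j-1}.
	\]
	All lines in these sums have level at most~$k$, so $\tilde\ell_j - \ell_j = O(\lambda\omega_k)$.
	Let $\mathcal L^K := \mathcal L_0\cup\dots\cup\mathcal L_N$; it consists of $f_K$ and all lines of level less than~$K$.
	Every other line is negative at $b_0, \dots, b_N$.
	Put
	\[
		G := g - \tilde\ell_0 - \sum_{1\le j\le N}(\tilde\phi_j)_+ - \sum_{f\in\mathcal L^K}(2\lambda\tilde f)_+.
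	\]
	For small~$\lambda$, the functions $\tilde\phi_i$ and $\tilde f$, $f\notin\mathcal L_j$, have the same signs on~$D_j$ as $\phi_i$ and~$f$.
	Substituting these signs gives $G = H_j - h_j$ on~$D_j$ for $j \le N$.
	The observation of Step~2 gives $G - G^\circ = O(\lambda(1 + |y|^p))$, so $G \ge c$ outside these balls.
	Fix $\lambda$ accordingly.
	Then $G \ge 0$ everywhere.

	Let $\mathcal S_K$ index the affine functions
	\[
		\tilde\ell_0, \qquad \tilde\phi_j \ \ (1 \le j \le N), \qquad 2\lambda\tilde f \ \ (f\in\mathcal L^K).
	\]
	Denote them by $\theta_i$, their gradients by~$a_i$, and their levels by~$k_i$, with $\tilde\ell_0$ at level~$0$.
	Only their constant terms depend on~$K$.
	There are at most seven of them at each level, and $0 < |a_i| \le C(2/\Lambda)^{k_i}$, as required in~(1).

	\emph{Step 5: the masses.}
	Let $\bm j$ be a random index equal to $4k$ with probability $2^{-k}/4$, and to each of $4k + 2$, $4k + 3$ with probability $2^{-k}/8$, for $k \ge 0$.
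	Put $\bm\epsilon = s$ if $4$ divides~$\bm j$, and $\bm\epsilon = -s$ otherwise.
	Define indicators $\bm I_i$ by declaring that
	\begin{itemize}
		\item $\tilde\ell_0$ is always on;
		\item $\tilde\phi_j$ is on iff $\bm j \ge j$;
		\item $2\lambda\tilde f$ is on iff either $f(b_{\bm j}) > 0$, or $f\in\mathcal L_{\bm j}$ and $\bm\epsilon\varsigma_f = 1$.
	\end{itemize}
	On each line, the site with index divisible by~$4$ carries exactly half of the total probability of the sites on that line.
	Therefore the numbers $t_i := \ave\bm I_i$ do not depend on~$s$, and hence not on~$K$.
	A function of level~$k$ can be on only if $\bm j \ge 4k$, an event of probability~$2^{-k}$.
	This completes the proof of~(1).

	For an arbitrary coupling of a variable $\bm Y$ with indicators of means~$t_i$, the expectation in the definition of~$\Phi_K$ equals $\sum_it_i\theta_i(0) + \ave\bm\Xi$, where
	\begin{equation}
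		\label{eq:Xi}
		\bm\Xi := g(\bm Y) - \sum_{i\in\mathcal S_K}\bm I_i\theta_i(\bm Y)
		= G(\bm Y) + \sum_{\theta_i\ne\tilde\ell_0}\bigl[\theta_i(\bm Y)_+ - \bm I_i\theta_i(\bm Y)\bigr].
	\end{equation}
	All terms on the right are nonnegative.

	For the indicators just constructed, let $\bm Y = b_{\bm j}^{\bm\epsilon}$ if $\bm j < N$.
	If $\bm j > N$, let $\bm Y$ be $b_N^+$ or~$b_N^-$ according as $2\lambda\tilde f_K$ is on or off.
	Then $G(\bm Y) = 0$ by (a) and~(b).
	The other terms of~\eqref{eq:Xi} vanish by (c) and the sign conditions on the balls~$D_j$.
	For $\bm j > N$ we use here that all lines of level less than~$K$ are positive at both $b_N$ and~$b_{\bm j}$.
	Thus the law $\nu^K$ of~$\bm Y$ minimizes~$\Phi_K$, and $\Phi_K(\nu) - \Phi_K(\nu^K) = \inf\ave\bm\Xi$, the infimum being over couplings with $\bm Y\sim\nu$.
	The bound $|\bm Y| \le C\Lambda^{\lfloor\bm j/4\rfloor}$ gives~(2).

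	Finally choose a continuous $\chi\colon\rset^d\to[0, 1]$ that equals $1$ near~$b_0^+$ and has compact support in $D_0\setminus\{b_0^-\}$.
	On~$D_0$ the function $G$ depends only on the parity of~$K$.
	For odd~$K$, (b) gives $G \ge c\chi$, so $\ave\bm\Xi \ge c\int\chi\, d\nu$ for every coupling.
	For even~$K$ we have $G + (\tilde\phi_1)_+ \ge c(1 - \chi)$.
	On~$D_0$ this follows from~(b); on $D_1, \dots, D_N$ we have $\tilde\phi_1 \ge c$; and elsewhere $G \ge c$.
	The indicator $\bm I_*$ of~$\tilde\phi_1$ has mean~$3/4$, so \eqref{eq:Xi} yields
	\[
		\ave\bm\Xi \ge c\ave\bigl[(1 - \bm I_*)(1 - \chi(\bm Y))\bigr] \ge c\Bigl(\frac14 - \int\chi\, d\nu\Bigr).
	\]
	This proves~(3).
\end{proof}

\begin{thebibliography}{99}

\bibitem{AC}
M.~Agueh and G.~Carlier, \emph{Barycenters in the Wasserstein space}, SIAM J. Math. Anal. \textbf{43} (2011), 904--924.

\bibitem{CE}
G.~Carlier and I.~Ekeland, \emph{Matching for teams}, Econom. Theory \textbf{42} (2010), 397--418.

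\bibitem{Frechet}
M.~Fr{\'e}chet, \emph{Les {\'e}l{\'e}ments al{\'e}atoires de nature quelconque dans un espace distanci{\'e}}, Ann. Inst. H. Poincar{\'e} \textbf{10} (1948), 215--310.

\bibitem{GM}
W.~Gangbo and R.~J. McCann, \emph{The geometry of optimal transportation}, Acta Math. \textbf{177} (1996), 113--161.

\bibitem{Jaffe}
A.~Q. Jaffe, \emph{Fr{\'e}chet means in infinite dimensions}, arXiv:2410.17214.

\bibitem{Kroshnin}
A.~Kroshnin, \emph{Fr{\'e}chet barycenters in the Monge--Kantorovich spaces}, arXiv:1702.05740.

\bibitem{KS}
A.~Kroshnin and A.~Sobolevski, \emph{Fr{\'e}chet barycenters and a law of large numbers for measures on the real line}, arXiv:1512.08421.

\bibitem{LL}
T.~Le Gouic and J.-M.~Loubes, \emph{Existence and consistency of Wasserstein barycenters}, Probab. Theory Related Fields \textbf{168} (2017), 901--917.

\bibitem{LT}
M.~Ledoux and M.~Talagrand, \emph{Probability in Banach spaces}, Springer, 1991.

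\bibitem{McCann}
R.~J. McCann, \emph{Existence and uniqueness of monotone measure-preserving maps}, Duke Math. J. \textbf{80} (1995), 309--323.

\bibitem{Petrache}
M.~Petrache, \emph{Cyclically monotone non-optimal $N$-marginal transport plans and Smirnov-type decompositions for $N$-flows}, arXiv:1903.09817.

\bibitem{ST}
W.~Schachermayer and J.~Teichmann, \emph{Characterization of optimal transport plans for the Monge--Kantorovich problem}, Proc. Amer. Math. Soc. \textbf{137} (2009), 519--529.

\bibitem{Schoetz}
C.~Sch\"otz, \emph{Strong laws of large numbers for generalizations of Fr{\'e}chet mean sets}, Statistics \textbf{56} (2022), 34--52.

\bibitem{Simons}
G.~Simons, \emph{An unexpected expectation}, Ann. Probab. \textbf{5} (1977), 157--158.

\bibitem{Villani}
C.~Villani, \emph{Optimal transport: old and new}, Springer, 2009.

\end{thebibliography}

\end{document}
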